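\documentclass[11pt,twoside,reqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Approximate KKT conditions for Pareto solutions by counting subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesarwani, Shukla, Dutta and Deb showed that approximate KKT conditions hold along a sequence converging to any local weak Pareto solution of a problem with locally Lipschitz objectives and strictly feasible convex constraints. We prove their theorem by adding subgradients one at a time and expanding a square. The multipliers are normalized counts, and no variational principle, sum rule or earlier multiplier rule is needed. We also shorten the proof of their saddle point theorem for Geoffrion proper solutions and improve its trade-off bound.
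\end{abstract}

\section{Introduction}
An algorithm for a multiobjective problem stops before it reaches an exact solution, and a small residual in the KKT conditions is a natural signal for stopping. Such a test makes sense only if small residuals occur near every solution. Dutta et al.\ \cite{DDTA} established this for scalar problems. Kesarwani, Shukla, Dutta and Deb \cite[Theorem 3.6]{KSDD} established it for local weak Pareto solutions. We take this result, which their conclusion singles out, as the main theorem of \cite{KSDD}.

The proof in \cite{KSDD} applies a vector Ekeland principle and then quotes a necessary optimality condition for the perturbed problem. It continues with the Clarke sum rule and two formulas for normal cones. Related conditions were obtained by Zhang, Liu and Huang \cite{ZLH} from Ekeland's principle, and by Tuyen, Yao and Wen \cite{TYW} from a penalty function. Both papers use the subdifferential rules for sums and maxima.

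The shortest earlier route that we know is to take a constant sequence and invoke the classical exact multiplier rule (see \cite{Clarke,Minami,MEK}). All the work then lies in that rule, whose usual proof has three parts. One observes that the objectives and active constraints have no common descent direction. One obtains Fritz John multipliers by separating the origin from a compact convex hull of subdifferentials, or from the rule for a maximum. Finally, one uses the constraint qualification to show that the objective multipliers do not all vanish. This suggests our first question.
\begin{itemize}
\item \textbf{Q1:} Can approximate KKT multipliers be read off directly from the absence of a descent direction?
\end{itemize}
We show that they can. The second and third parts are replaced by the single inequality
\[
0\le \|s\|^2\le Cp-q,
\]
where $s$ is a suitably built sum of $p$ objective subgradients and $q$ constraint subgradients. It says both that $p$ must grow and that $s/p$ becomes small.

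The estimate is borrowed from the analysis of the perceptron \cite{Nov}, and so is the device of rescaling a strict solution so that each step gains a fixed amount (see \cite{BL}, and \cite{BT} for convex inequalities). The perceptron is known to give approximate certificates for Gordan's alternative \cite{RP} and a proof of convex separation \cite[Section 4]{MNPY}. In convex programming, Polyak's method \cite{Pol} switches between objective and constraint steps, and dual variables can be recovered from the record of those steps \cite{BDGST}. Our contribution is to run such an iteration on the Clarke subdifferentials at one fixed point, where it proves that the multipliers exist. We have not found this proof in the literature.

The other principal result of \cite{KSDD}, Theorem 4.6 there, describes Geoffrion proper solutions with a preset bound $\hat M$ by saddle point conditions. Its converse passes through a weighted sum problem, which raises the bound to $(1+\hat M)(m-1)$ for $m$ objectives.
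\begin{itemize}
\item \textbf{Q2:} Can this detour, and the resulting loss in the bound, be avoided?
\end{itemize}

Section 2 fixes the notation and lists the facts that we quote. Section 3 answers \textbf{Q1} by proving the main theorem. Section 4, which is independent of Section 3, answers \textbf{Q2}. Section 5 compares the proofs.

\section{Preliminaries and basic tools}
All norms are Euclidean. Put $I=\{1,\dots,m\}$ and $L=\{1,\dots,l\}$. Given $f_i,g_r:\mathbb{R}^n\to\mathbb{R}$, the problem MOP is
\begin{eqnarray*}
&&\min f(x):=(f_1(x),\ldots,f_m(x)),\\
&&\text{subject to } g_r(x)\le 0,\quad r\in L.
\end{eqnarray*}
We write $X$ for its feasible set and $g=(g_1,\dots,g_l)$.

\begin{defn}
A point $x_0\in X$ is a local weak Pareto solution if it has a neighborhood containing no $x\in X$ with $f_i(x)<f_i(x_0)$ for all $i\in I$.
\end{defn}

\begin{defn}
Convex constraints satisfy the Slater constraint qualification if some $\hat x\in\mathbb{R}^n$ has $g_r(\hat x)<0$ for all $r\in L$.
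\end{defn}

The next notion, from \cite{SDDK}, is needed only in Section 4.

\begin{defn}\label{geo}
Let $\epsilon\in\mathbb{R}^m_+$, $\hat M>0$ and $x_0\in X$, and put $\Delta(x)=f(x)-f(x_0)+\epsilon$. We call $x_0$ an $(\hat M,\epsilon)$-Geoffrion proper solution, and write $x_0\in\mathcal{G}_{\hat M,\epsilon}(f,X)$, if whenever $x\in X$ and $\Delta_i(x)<0$ there is $j\in I$ with $\Delta_j(x)>0$ and $-\Delta_i(x)\le\hat M\Delta_j(x)$.
\end{defn}
The definition in \cite{KSDD} also requires $\epsilon$-Pareto optimality, that is, $\Delta(x)\notin-\mathbb{R}^m_+\setminus\{0\}$ for all $x\in X$. This is automatic, since a negative component of $\Delta(x)$ is always accompanied by a positive one.

For a locally Lipschitz function $\varphi:\mathbb{R}^n\to\mathbb{R}$, the Clarke directional derivative and subdifferential are
\begin{gather*}
\varphi^\circ(x,h)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+th)-\varphi(y)}{t},\\
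\partial^\circ\varphi(x)=\{w\in\mathbb{R}^n:\langle w,h\rangle\le\varphi^\circ(x,h)\text{ for all }h\in\mathbb{R}^n\}.
\end{gather*}
Section 3 quotes only the following basic facts about a single function \cite[Propositions 2.1.2, 2.2.6 and 2.2.7]{Clarke}.
\begin{itemize}
\item[(F1)] The set $\partial^\circ\varphi(x)$ is non-empty, convex and compact, and $\varphi^\circ(x,h)=\max\{\langle w,h\rangle:w\in\partial^\circ\varphi(x)\}$.
\item[(F2)] A convex function $\varphi:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz, and $w\in\partial^\circ\varphi(x)$ if and only if $\langle w,y-x\rangle\le\varphi(y)-\varphi(x)$ for all $y$.
\end{itemize}

\section{Approximate KKT conditions}
We now answer \textbf{Q1}. The statement below is \cite[Theorem 3.6]{KSDD}, except that the sequence $\{x^k\}$ may be prescribed. At least one such sequence exists, namely the constant one.

\begin{thm}\label{main}
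Consider MOP with locally Lipschitz objectives and with convex constraints satisfying the Slater constraint qualification. Let $x_0$ be a local weak Pareto solution, and let $\{\varepsilon_k\}$ be positive numbers decreasing to $0$. Then every feasible sequence $x^k\to x_0$ has a subsequence $\{y^k\}$ with the following property. For each $k$ there are a point $\hat y^k$ with $\|y^k-\hat y^k\|\le\sqrt{\varepsilon_k}$, vectors $u_i^k\in\partial^\circ f_i(\hat y^k)$ and $v_r^k\in\partial^\circ g_r(\hat y^k)$, and multipliers $\lambda^k\in\mathbb{R}^m_+$, $\mu^k\in\mathbb{R}^l_+$ with $\|\lambda^k\|=1$, such that
\begin{equation}\label{akkt}
\Big\|\sum_{i\in I}\lambda_i^ku_i^k+\sum_{r\in L}\mu_r^kv_r^k\Big\|\le\sqrt{\varepsilon_k}
\qquad\text{and}\qquad
\sum_{r\in L}\mu_r^kg_r(\hat y^k)=0.
\end{equation}
\end{thm}
\textit{Proof:}
Take $\hat y^k=x_0$, and choose the subsequence so that $\|y^k-x_0\|\le\sqrt{\varepsilon_k}$. Put
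\[
U=\bigcup_{i\in I}\partial^\circ f_i(x_0),\qquad
V=\bigcup_{r:\,g_r(x_0)=0}\partial^\circ g_r(x_0),
\]
and let $K$ bound the norms of the elements of $U\cup V$.

For every $h\in\mathbb{R}^n$, some $w\in U\cup V$ satisfies $\langle w,h\rangle\ge0$. Otherwise, by (F1), all objectives and active constraints would be smaller at $x_0+th$ than at $x_0$ for all small $t>0$. The inactive constraints stay negative by continuity, so this would contradict the optimality of $x_0$.

If $g_r(x_0)=0$ and $v\in\partial^\circ g_r(x_0)$, then (F2) gives $\langle v,\hat x-x_0\rangle\le g_r(\hat x)<0$, where $\hat x$ is a Slater point. Hence, for a large positive multiple $d$ of $\hat x-x_0$ and for $C=2K\|d\|+K^2$,
\begin{equation}\label{gain}
2\langle w,d\rangle+K^2\le
\begin{cases}
C&\text{if }w\in U,\\
-1&\text{if }w\in V.
\end{cases}
\end{equation}

Starting from $s=0$, repeatedly choose $w\in U\cup V$ with $\langle w,d-s\rangle\ge0$ and replace $s$ by $s+w$. Each step changes $\|s\|^2$ by
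\[
2\langle w,s\rangle+\|w\|^2\le2\langle w,d\rangle+K^2.
\]
So, after $p$ terms from $U$ and $q$ terms from $V$, \eqref{gain} yields
\begin{equation}\label{key}
0\le\|s\|^2\le Cp-q.
\end{equation}
In particular $q\le Cp$, so $p$ grows without bound. Given $k$, stop as soon as $p>mC/\varepsilon_k$.

Assign each term to the objective or active constraint from which it was drawn. Let $a_i$ and $b_r$ be the numbers of terms assigned to $f_i$ and $g_r$, and let $u_i^k$ and $v_r^k$ be the averages of those terms. When a count is zero, take any subgradient of that function at $x_0$. By convexity, $u_i^k\in\partial^\circ f_i(x_0)$ and $v_r^k\in\partial^\circ g_r(x_0)$. Set $\lambda^k=a/\|a\|$ and $\mu^k=b/\|a\|$. Since $p^2=(\sum_ia_i)^2\le m\|a\|^2$,
\[
\Big\|\sum_{i\in I}\lambda_i^ku_i^k+\sum_{r\in L}\mu_r^kv_r^k\Big\|^2
=\frac{\|s\|^2}{\|a\|^2}\le\frac{mC}{p}<\varepsilon_k.
\]
Finally, $b_r=0$ unless $g_r(x_0)=0$, which gives the equality in \eqref{akkt}.\hfill$\Box$

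\begin{remark}\rm
The multipliers do not depend on $y^k$, and $\langle\mu^k,g(x_0)\rangle=0$. By continuity we may therefore choose the subsequence so that also $\langle\mu^k,g(y^k)\rangle\ge-\varepsilon_k$. Then $y^k$ is a modified $\varepsilon_k$-KKT point in the sense of \cite[Definition 3.1]{KSDD}. This proves \cite[Theorem 3.10]{KSDD} without its assumption that the objectives are convex.
\end{remark}

\begin{remark}\rm
By \eqref{key}, $\sum_r\mu_r^k=q/\|a\|\le C\sqrt m$. Thus the multipliers and subgradients lie in compact sets independent of $k$, and any cluster point satisfies the exact KKT conditions at $x_0$. The classical multiplier rule for this problem is therefore a consequence of the argument.
\end{remark}

\section{Approximate $\hat M$-Geoffrion solutions and saddle points}
We turn to \textbf{Q2}. Let $S^m$ be the unit simplex in $\mathbb{R}^m$. For $i\in I$, $\tau\in S^m$ and $\mu\in\mathbb{R}^l_+$, the Lagrangian used in \cite{KSDD} is
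\[
L_i^{\hat M}(x,\tau,\mu)=f_i(x)+\hat M\sum_{j\ne i}\tau_jf_j(x)+\langle\mu,g(x)\rangle.
\]
The necessary part of the next theorem follows the same classical route as in \cite{KSDD}, which goes back to \cite{FGH,Geo}. We write it out from the fact that a non-empty open convex set missing the origin lies in a half-space $\{z:\langle\alpha,z\rangle\ge0\}$ with $\alpha\ne0$. The simplification is in the converse, where we treat each index separately instead of summing over $i$.

\begin{thm}\label{saddle}
Let all $f_i$ and $g_r$ be convex, let the Slater constraint qualification hold, and fix $\epsilon\in\mathbb{R}^m_+$ and $\hat M>0$. If $x_0\in\mathcal{G}_{\hat M,\epsilon}(f,X)$, then for each $i\in I$ there are $\bar\tau^i\in S^m$ and $\bar\mu^i\in\mathbb{R}^l_+$ such that, for all $x\in\mathbb{R}^n$ and $\mu\in\mathbb{R}^l_+$,
\begin{itemize}
\item[$(i)$] $L_i^{\hat M}(x_0,\bar\tau^i,\mu)-\bar\epsilon_i\le L_i^{\hat M}(x_0,\bar\tau^i,\bar\mu^i)\le L_i^{\hat M}(x,\bar\tau^i,\bar\mu^i)+\bar\epsilon_i$,
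\item[$(ii)$] $\langle\bar\mu^i,g(x_0)\rangle\ge-\bar\epsilon_i$,
\end{itemize}
where $\bar\epsilon_i=\epsilon_i+\hat M\sum_{j\ne i}\bar\tau^i_j\epsilon_j$. Conversely, if $x_0\in\mathbb{R}^n$ admits such multipliers for each $i\in I$, then $x_0\in\mathcal{G}_{\hat M,2\epsilon}(f,X)$.
\end{thm}
\textit{Proof:}
With $\Delta$ as in Definition \ref{geo}, put $\phi^\epsilon_{ii}=\Delta_i$ and $\phi^\epsilon_{ij}=\Delta_i+\hat M\Delta_j$ for $j\ne i$. When $\Delta_i(x)<0$, an index $j$ meets the requirement of that definition exactly when $\phi^\epsilon_{ij}(x)\ge0$. So, as observed in \cite{SDDK}, a feasible $x_0$ belongs to $\mathcal{G}_{\hat M,\epsilon}(f,X)$ if and only if
\begin{equation}\label{max}
\max_{j\in I}\phi^\epsilon_{ij}(x)\ge0\quad\text{for all }i\in I,\ x\in X.
\end{equation}

Let $x_0\in\mathcal{G}_{\hat M,\epsilon}(f,X)$ and fix $i$. Consider the vectors that exceed $(\phi^\epsilon_{i1}(x),\dots,\phi^\epsilon_{im}(x),g(x))$ strictly in every coordinate for some $x\in\mathbb{R}^n$. They form an open convex set, which misses the origin by \eqref{max}. The normal $(\bar\tau^i,\bar\mu^i)\ne0$ of a half-space as above is non-negative, since the set is closed under increasing any coordinate. Passing to the closure of the set gives
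\[
\sum_{j\in I}\bar\tau^i_j\phi^\epsilon_{ij}(x)+\langle\bar\mu^i,g(x)\rangle\ge0\quad\text{for all }x\in\mathbb{R}^n.
\]
Taking $x=\hat x$ shows that $\bar\tau^i\ne0$, so we may scale to $\bar\tau^i\in S^m$. This inequality and $g(x_0)\le0$ now give, for all $x$ and all $\mu\in\mathbb{R}^l_+$,
\[
L_i^{\hat M}(x,\bar\tau^i,\bar\mu^i)+\bar\epsilon_i\ge L_i^{\hat M}(x_0,\bar\tau^i,0)\ge L_i^{\hat M}(x_0,\bar\tau^i,\mu).
\]
The choice $x=x_0$ yields $(ii)$ and the left half of $(i)$. The choice $\mu=\bar\mu^i$ yields the right half.

Conversely, the left half of $(i)$ bounds $\langle\mu,g(x_0)\rangle$ above over $\mu\in\mathbb{R}^l_+$, so $x_0\in X$. For $i\in I$ and $x\in X$, the right half of $(i)$ and then $(ii)$ give
\begin{align*}
\sum_{j\in I}\bar\tau^i_j\phi^{2\epsilon}_{ij}(x)
&=L_i^{\hat M}(x,\bar\tau^i,0)-L_i^{\hat M}(x_0,\bar\tau^i,0)+2\bar\epsilon_i\\
&\ge\langle\bar\mu^i,g(x_0)\rangle-\langle\bar\mu^i,g(x)\rangle+\bar\epsilon_i\ \ge\ 0.
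\end{align*}
A maximum is at least any average, so \eqref{max} holds with $2\epsilon$ in place of $\epsilon$.\hfill$\Box$

\begin{remark}\rm
Theorem \ref{saddle} contains \cite[Theorem 4.6]{KSDD}, whose converse asserts $x_0\in\mathcal{G}_{\tilde M,2\epsilon}(f,X)$ for bounds $\tilde M\ge(1+\hat M)(m-1)$. Indeed, these sets increase with the bound, and $\tilde M>\hat M$ when $m\ge2$. When $m=1$ they do not depend on the bound.
\end{remark}

Summing over $i$ does lose information. The converse in \cite[Theorem 4.8]{KSDD} claims the bound $(1+\hat M)(m-1)$ for a feasible $x_0$ from $(ii)$ and a summed condition, which for $\epsilon=0$ reads $0\in\sum_i\partial_x L_i^{\hat M}(x_0,\bar\tau^i,\bar\mu^i)$. That bound can fail.

\begin{example}\rm
Let $n=l=1$, $m=3$, $g_1\equiv-1$, $\epsilon=0$, $x_0=0$ and $f(x)=(-(2+3\hat M)x,\,x,\,x)$. Take $\bar\mu^i=0$, $\bar\tau^1=\bar\tau^3=(0,1,0)$ and $\bar\tau^2=(0,0,1)$. Then $(ii)$ holds, and the three Lagrangians have slopes $-2(1+\hat M)$, $1+\hat M$ and $1+\hat M$, whose sum is zero. At $x=1$, however, both trade-off ratios for the first objective equal $2+3\hat M>2(1+\hat M)$.
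\end{example}

\section{Concluding remarks}
The main theorem of \cite{KSDD} follows from the absence of a common descent direction and the estimate \eqref{key}. Compared with the original proof, this removes Ekeland's principle, the quoted optimality condition, the sum rule and both normal cone formulas.

Compared with a full proof of the classical multiplier rule, the saving is in tools rather than in length. Both arguments start from (F1), which is itself a consequence of the Hahn--Banach theorem. Beyond (F1) and (F2), the proof of Theorem \ref{main} uses no separation theorem, auxiliary minimization problem or Fritz John condition. It builds each set of multipliers from a finite sum of $O(1/\varepsilon_k)$ subgradients.

\end{document}
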